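\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{THEOREM}
\newtheorem{lemma}{LEMMA}
\newtheorem{assumption}{ASSUMPTION}
\numberwithin{equation}{section}
\newcommand{\T}{\top}
\newcommand{\pen}{\operatorname{pen}}

\begin{document}

\title{Sharp dimension limits for the robustness of exponentially tilted likelihood in misspecified linear moment models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bf Abstract}: Exponentially tilted likelihood is valued for its robustness to misspecification, and a penalized version has been proposed for growing dimensional moment models on that ground. This paper shows that the robustness of its global optimizer can be lost at a logarithmic number of parameters. We study well-conditioned linear models with $r\le n^{1/5}$ moments, a SCAD tuning parameter of order $o(1/r)$, and a misspecification level $\delta$ below a small constant. Let $d=s\log(ep/s)$, where at most $s$ of the $p$ fitted parameters may be nonzero. The estimator attains the usual rate around the pseudo-true value if $\delta^3d\le c\log^2n$ for sub-Gaussian moment functions, and if $\delta^2d\le c\log n$ for instrumental variable regression with sub-Gaussian variables. Examples with a single over-identifying restriction show that both conditions are sharp up to the constant $c$, when the parameter set contains a ball of radius $1$ and $\sqrt p$, respectively. In a normal model we find the exact critical dimension, at which the limit of the estimator jumps. Capping the implied probabilities removes both conditions.

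\section{Introduction}

Exponentially tilted (ET) likelihood (Kitamura and Stutzer, 1997; Imbens, Spady and Johnson, 1998) fits a moment model $E\{g(X;\theta)\}=0$ by reweighting the sample at the least Kullback--Leibler cost. Its main advantage over empirical likelihood appears when no value of $\theta$ satisfies the model. With unbounded moment functions, empirical likelihood then loses root-$n$ consistency (Schennach, 2007), and its weights pile up on an extreme observation (Ghosh and Chaudhuri, 2019). Under exponential moment conditions, the ET estimator keeps its usual behavior around a pseudo-true value (Kitamura, 2000; Schennach, 2007). Related results support the bootstrap of Lee (2016), the Bayesian model comparison of Chib, Shin and Simoni (2018) and the stability measure of Gupta and Rothenh\"ausler (2021). All of these concern a fixed dimension.

Correctly specified models of growing dimension were treated by Leng and Tang (2012) and Chang, Chen and Chen (2015). Tang, Yan and Zhao (2016) introduced the penalized ET (PET) estimator over a sparse sieve in order to allow misspecification as well. Their Theorem 5 gives consistency and sparsity for the pseudo-true value. Two of its conditions are severe when the dimension grows. Their Assumption 10 asks that the supremum of $\exp\{\nu^\T g(X;\theta)\}$ over parameters and multipliers have a bounded second moment, and their Assumption 12 asks that the multiplier be negligible beside the tuning parameter. To our knowledge, it has not been determined how much misspecification and how many parameters the method can actually bear.

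We answer this question for well-conditioned linear moment models with $r\le n^{1/5}$ moments and a tuning parameter of order $o(1/r)$. Let $\delta$ bound the norm of the population multiplier, and let $d=s\log(ep/s)$ be the effective dimension of the sieve, so that $d=p$ when no sparsity is imposed. We prove the following, with $\delta$ below a small constant in (i), (ii) and (iv).
\begin{enumerate}
\item[(i)] For sub-Gaussian moment functions, the worst-case boundary for the global PET estimator to attain the usual rate is $\delta^3d\asymp\log^2n$. At a fixed level of misspecification, a constant multiple of $\log^2n$ parameters can make it inconsistent.
\item[(ii)] For linear instrumental variable (IV) regression with sub-Gaussian variables, and a parameter set containing the ball of radius $\sqrt p$, the worst-case boundary is $\delta^2d\asymp\log n$. Far beyond it the estimation error can diverge.
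\item[(iii)] In a normal model with fixed $\delta<1$, the critical value of $p/\log^2n$ and the limit of the estimator on each side of it are explicit.
\item[(iv)] With a cap on the weights, the same pseudo-true value is estimated at the usual rate on both sides of these boundaries.
\end{enumerate}

The mechanism is simple. Putting mass $\alpha$ on one observation costs at most $\alpha\log n$, and it moves a $p$-dimensional sample mean by about $\alpha\sqrt p$. Once $\sqrt p$ exceeds $\log n$, such moves are cheaper than the corresponding moves in the population, and the estimator can use them to explain away an invalid restriction. That one sample vector can dominate an empirical moment in its own direction is familiar from convex geometry (Gu\'edon and Rudelson, 2007; Adamczak et al., 2010). Here it reproduces for ET the kind of degeneracy known for empirical likelihood in fixed dimension.

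Section 2 defines the estimator and states the four theorems with their examples. Section 3 discusses their scope. All proofs are in the Appendix.

\section{Methods}

\subsection{Penalized exponentially tilted likelihood}

Let $X_1,\ldots,X_n$ be independent copies of $X$, whose law may depend on $n$. We consider linear moment functions
\[
g(X;\theta)=a(X)-B(X)\theta\in\mathbb R^r,\qquad \theta\in\mathbb R^p,\quad p\le r.
\]
For a probability vector $w$, put $H(w)=\sum_iw_i\log(nw_i)$. The ET criterion is
\begin{equation}\label{crit}
\hat K(\theta)=\min\Big\{H(w):\sum_{i=1}^nw_ig(X_i;\theta)=0\Big\}
=-\inf_{\nu\in\mathbb R^r}\log\Big[\frac1n\sum_{i=1}^n\exp\{\nu^\T g(X_i;\theta)\}\Big],
\end{equation}
with value $\infty$ when the constraint is infeasible. Its population version is
$K(\theta)=-\inf_\nu\log E\exp\{\nu^\T g(X;\theta)\}$, and the pseudo-true value is the minimizer of $K$.

Let $\Theta\subset\mathbb R^p$ be compact. For $1\le s\le p$, let the sieve $\Theta_s$ consist of the points of $\Theta$ with at most $s$ nonzero coordinates. The PET estimator is any global minimizer
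\begin{equation}\label{pet}
\hat\theta\in\arg\min_{\theta\in\Theta_s}\{\hat K(\theta)+\pen(\theta)\},\qquad
\pen(\theta)=\sum_{j=1}^pp_\gamma(|\theta_j|).
\end{equation}
Here $p_\gamma$ is the SCAD penalty of Fan and Li (2001). We use only that it vanishes at zero, is nondecreasing, and equals $2.35\gamma^2$ on $[3.7\gamma,\infty)$. As in Tang et al.\ (2016), the selected model is $\hat{\mathbb J}=\{j:|\hat\theta_j|>\gamma\}$. Taking $\gamma=0$ and $s=p$ gives the ordinary ET estimator. Throughout,
\[
L=\log n,\qquad d=s\log(ep/s)\in[1,p],
\]
and $\|f\|_{\psi_j}=\inf\{c>0:E\exp(|f/c|^j)\le2\}$. We abbreviate ``with probability approaching one'' to w.p.a.1.

\subsection{Consistency under misspecification}

Fix a constant $A\ge1$. The misspecification level $\delta$ may depend on $n$.

\begin{assumption}\label{a1}
There are $\theta^*\in\Theta_s$ and $\nu^*\in\mathbb R^r$ with $\|\nu^*\|\le\delta$ for which the following hold. Write $g^*=g(X;\theta^*)$, $\omega=\exp(\nu^{*\T}g^*)$ and $G=E(B)$. For all unit vectors $u\in\mathbb R^r$ and $v\in\mathbb R^p$,

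(i) $E(\omega g^*)=0$ and $E(\omega B^\T\nu^*)=0$;

(ii) $\|u^\T g^*\|_{\psi_1}\le A$ and $\|u^\T Bv\|_{\psi_1}\le A$;

(iii) $E(u^\T g^*)^2\ge1/A$ and $\|Gv\|\ge1/A$.
\end{assumption}

\begin{assumption}\label{a2}
The number of moments satisfies $r\le n^{1/5}$, and $\gamma\ge0$ satisfies $r\gamma\to0$.
\end{assumption}

Assumption \ref{a1}(i) states the population first-order conditions. Parts (ii) and (iii) give exponential tails, nondegenerate moments and strong identification, with constants free of the dimension. Lemma \ref{pop} shows that, for small $\delta$, they make $\theta^*$ the unique and well-separated minimizer of $K$ over all of $\mathbb R^p$, with $K(\theta^*)=O(\delta^2)$. The exponent $1/5$ in Assumption \ref{a2} is that of the oracle theorems of Leng and Tang (2012) and Tang et al.\ (2016). The condition on $\gamma$ allows every choice from $0$ up to $\sqrt{rL/n}$, for example.

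We distinguish two classes of models satisfying Assumption \ref{a1}.
\begin{description}
\item[(SG)] The bounds in Assumption \ref{a1}(ii) also hold for the $\psi_2$ norm.
\item[(IV)] $g(X;\theta)=Z(Y-W^\T\theta)$, where $u^\T Z$, $v^\T W$ and $Y-W^\T\theta^*$ have $\psi_2$ norm at most $A$ for all unit vectors $u$ and $v$.
\end{description}
Let $\mathbb J$ be the support of $\theta^*$ and let $q=|\mathbb J|$.

\begin{theorem}\label{upper}
There are $\delta_0,c_0>0$, depending only on $A$, with the following property. Suppose that Assumptions \ref{a1} and \ref{a2} hold with $\delta\le\delta_0$, and that either
\begin{equation}\label{cond}
\text{{\rm (SG)} holds and }\ \delta^3d\le c_0\log^2n,\qquad\text{or}\qquad
\text{{\rm (IV)} holds and }\ \delta^2d\le c_0\log n.
\end{equation}

{\rm (i) (Rate)} Then $\|\hat\theta-\theta^*\|=O_p(\sqrt{r/n}+\sqrt q\,\gamma)$.

{\rm (ii) (Selection)} If also $\sqrt{r/n}=o(\gamma)$ and $\sqrt q\,\gamma=o(\min_{j\in\mathbb J}|\theta_j^*|)$, then $\|\hat\theta-\theta^*\|=O_p(\sqrt{r/n})$ and $\hat{\mathbb J}=\mathbb J$ w.p.a.1.
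\end{theorem}

Theorem \ref{upper} needs no envelope for the exponential weights, and it allows $\delta$ to be much larger than $\gamma$. Condition (\ref{cond}) involves the size of the sieve, but not the number of moments or the true sparsity.

\subsection{Sharpness of the dimension conditions}

For $1\le j\le k$, let $\mu_{k,j}$ be the equal mixture of two laws on $\mathbb R^k$. The first is $N(0,I_k)$. The second, which we call the discrete component, is uniform on the vectors with exactly $j$ nonzero coordinates, each equal to $\pm\sqrt{\log(ek/j)}$. By Lemma \ref{ex}, $\mu_{k,j}$ is uniformly sub-Gaussian and has covariance $\sigma^2I_k$ with $1/2\le\sigma^2\le1$. Both examples below have $r=p+1$.

\medskip
{\bf Example 1} (A mean vector with one extra restriction). Let $V\sim N(0,1)$, $Y\sim N(\delta,1)$ and $U\sim\mu_{p-1,s-1}$ be independent, where $s\ge2$. For $\theta=(\beta,\vartheta)\in\mathbb R\times\mathbb R^{p-1}$, put
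\begin{equation}\label{ex1}
g(X;\theta)=(V-\beta,\ \ U-\vartheta,\ \ Y-\beta-U^\T\vartheta).
\end{equation}
Here $\theta^*=(\delta/2,0)$, $\nu^*=(\delta/2,0,-\delta/2)$ and $K(\theta^*)=\delta^2/4$.

\medskip
{\bf Example 2} (IV regression with one invalid instrument). Let $U\sim\mu_{p,s}$, $\varepsilon\sim N(0,1)$ and the random signs $T$ and $S$ be independent, with $\Pr(T=1)=1/2$ and $\Pr(S=1)=3/4$. Put
\[
Z=(T,U),\qquad W=SU,\qquad Y=\delta T+\varepsilon,\qquad g(X;\theta)=Z(Y-W^\T\theta).
\]
The instrument $T$ has a direct effect $\delta$ on the response, and the first stage has the reversed sign for a quarter of the population. Here $\theta^*=0$, $\nu^*=(-\delta,0)$ and $K(\theta^*)=\delta^2/2$.

\medskip
Lemma \ref{ex} verifies that the examples satisfy Assumption \ref{a1} with an absolute constant $A$, and that they belong to (SG) and (IV), respectively. In the next theorem, $\delta_0\le1/4$ is a constant for which Theorem \ref{upper} and Lemma \ref{pop} hold with this $A$.

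\begin{theorem}\label{lower}
Suppose that Assumption \ref{a2} holds and $0<\delta\le\delta_0$.

{\rm (i)} In Example 1, let $\Theta$ contain the unit ball. For each $\eta\in(0,1/2)$ there is a constant $C_0$ such that $\delta^3d\ge C_0\log^2n$ implies
\[
|\hat\beta|\le\eta\delta\quad\text{and}\quad\big|\|\hat\vartheta\|^2-\delta\big|\le\eta\delta\qquad\text{w.p.a.1.}
\]
In particular, $\|\hat\theta-\theta^*\|\ge\sqrt{\delta/2}$ w.p.a.1.

{\rm (ii)} In Example 2, let $\Theta$ contain the centered ball of radius $\sqrt p$; when $s=p$, it is enough that $\Theta$ contain $[-1,1]^p$. There are absolute constants $C_0,c>0$ such that $\delta^2d\ge C_0\log n$ implies
\[
\|\hat\theta-\theta^*\|\ge c\,(\delta^2d/\log n)^{1/2}\ge1\qquad\text{w.p.a.1.}
\]

In both cases $\hat{\mathbb J}\ne\mathbb J$ w.p.a.1.
\end{theorem}

Thus only the constants in (\ref{cond}) can be improved. In part (i) the estimator is inconsistent for fixed $\delta$, even in the single coordinate $\beta$. When $\delta\to0$, its error $\sqrt\delta$ is of larger order than both the rate in Theorem \ref{upper} and the misspecification itself. In part (ii) it is inconsistent even when $\delta\to0$. Both pseudo-true values have at most one nonzero coordinate.

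\subsection{The exact transition in a normal model}

With normal data the constant can be found. For $b\in[0,\infty]$, let $h_b$ be Huber's function, equal to $t^2/2$ for $|t|\le b$ and to $b|t|-b^2/2$ otherwise. For fixed $\delta\in(0,1)$, define
\[
\Phi_b(t)=h_b(t)+\frac{(\delta-t^2)^2}4,\qquad z=\frac{3-\sqrt{9-8\delta}}4,\qquad b_c=z\sqrt{\delta-z}.
\]
Consider model (\ref{ex1}) with $U\sim N(0,I_{p-1})$. Then
\[
K(\theta)=\tfrac12\{\beta^2+\|\vartheta\|^2+(\delta-\beta-\|\vartheta\|^2)^2\}.
\]
Minimizing over $\beta$ gives $\Phi_\infty(\|\vartheta\|)$, which is strictly increasing in $\|\vartheta\|$. Hence $\theta^*=(\delta/2,0)$ is the unique pseudo-true value in every dimension.

\begin{theorem}\label{exact}
In this normal model, fix $\delta\in(0,1)$, take $s=p$, and let $\Theta$ contain the unit ball. Suppose that Assumption \ref{a2} holds and that $(\log n)/\sqrt p\to b\in[0,\infty]$ with $b\ne b_c$. Put $t_b=0$ if $b>b_c$. If $b<b_c$, let $t_b$ be the largest root of $t^3-\delta t+b=0$, which exceeds $\sqrt{\delta-z}$. Then, in probability,
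\[
\|\hat\vartheta\|\to t_b,\qquad\hat\beta\to\frac{\delta-t_b^2}2,\qquad\hat K(\hat\theta)\to\Phi_b(t_b).
\]
\end{theorem}

The estimator is therefore consistent below the dimension $b_c^{-2}\log^2n$ and inconsistent above it, and its limit jumps there. As $\delta\to0$ we have $b_c^2\sim2\delta^3/27$, in agreement with (\ref{cond}). If $p/\log^2n\to\infty$, then $\hat\beta\to0$, $\|\hat\vartheta\|^2\to\delta$ and $\hat K(\hat\theta)\to0$. The only nonzero coefficient is lost in the limit, and so is the measured distance of the model from the data.

These examples do not contradict Theorem 5 of Tang et al.\ (2016), provided that its envelope bound is read as uniform in $n$. In the normal model the envelope involves $\exp(\|U\|)$, whose second moment diverges with $p$. The examples show that the bound cannot be replaced by conditions on one-dimensional projections unless the dimension is restricted.

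\subsection{Capped exponentially tilted likelihood}

Bounds on the weights are a standard device in survey calibration (Deville and S\"arndal, 1992) and importance sampling (Ionides, 2008). Let $\tilde\theta$ be defined as in (\ref{pet}), after adding the constraints $nw_i\le n^{1/40}$ to the minimization over $w$ in (\ref{crit}). The inner problem remains convex. The exponent is chosen for convenience in the proof.

\begin{theorem}\label{cap}
There is $\delta_0>0$, depending only on $A$, such that under Assumptions \ref{a1} and \ref{a2} with $\delta\le\delta_0$, parts {\rm (i)} and {\rm (ii)} of Theorem \ref{upper} hold for $\tilde\theta$ without condition {\rm (\ref{cond})}.
\end{theorem}

For small $\delta$, Theorem \ref{cap} applies to both examples. Their pseudo-true values can be estimated at the usual rate, so the failure in Theorem \ref{lower} belongs to the uncapped criterion.

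\section{Discussion}

In fixed dimension, exponential moments protect the ET estimator against misspecification. For the linear models studied here, that protection extends in the worst case to an effective dimension of order $\delta^{-3}\log^2n$ with sub-Gaussian moment functions, and of order $\delta^{-2}\log n$ in IV regression. A small sieve or a cap on the weights preserves it. A penalty with $r\gamma\to0$ does not.

The boundaries are worst-case statements, and particular models may do better. Example 2 uses a first stage whose sign varies and a parameter set whose diameter grows. We have not determined the IV boundary without these features. The results concern the global optimizer and say nothing about a local search started near $\theta^*$. The positive results are limited to linear moment functions and small $\delta$, and we do not claim that the range $r\le n^{1/5}$ is optimal for the capped estimator.

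\section*{Appendix: Proofs of Theorems}
\renewcommand{\theequation}{A.\arabic{equation}}
\setcounter{equation}{0}

The positive constants $c$ and $C$ depend only on $A$ and may change from line to line. A bar over a function of the data denotes its sample mean. Put
\[
E^*f=E(\omega f)/E(\omega),\qquad w_i^*=\omega_i/(n\bar\omega),\qquad B_w=\sum_iw_iB(X_i).
\]
We write $D(w\|w')=\sum_iw_i\log(w_i/w_i')$ and use the variational inequality
\begin{equation}\label{dv}
\sum_iw_ix_i\le D(w\|w')+\log\sum_iw_i'e^{x_i}.
\end{equation}
Assumption \ref{a2} gives
\begin{equation}\label{small}
r/n=o(1/r),\qquad\sup_\theta\pen(\theta)=O(r\gamma^2)=o(1/r).
\end{equation}

\begin{lemma}\label{pop}
Under Assumption \ref{a1} with $\delta$ below a small constant, $\|E^*B-G\|\le C\delta$ in operator norm, $K(\theta^*)=-\log E\omega\le C\delta^2$, and
\[
K(\theta)-K(\theta^*)\ge c\min(1,\|\theta-\theta^*\|^2)\qquad\text{for all }\theta\in\mathbb R^p.
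\]
\end{lemma}

\noindent{\bf Proof}. Since $\|\log\omega\|_{\psi_1}\le A\delta$, we have $E\omega^{\pm4}\le2$ and $E(\omega-1)^2\le C\delta^2$. H\"older's inequality and $e^x\le1+x+x^2e^{|x|}$ then give
\begin{equation}\label{mgf}
|E^*f-Ef|\le C\delta\|f\|_{\psi_1},\qquad
\log E^*e^f\le E^*f+C\|f\|_{\psi_1}^2\ \text{ if }\|f\|_{\psi_1}\le c.
\end{equation}
The second bound also holds with $E$ in place of $E^*$. The first yields $\|E^*B-G\|\le C\delta$ and $\|Eg^*\|\le C\delta$. By convexity and Assumption \ref{a1}(i), $K(\theta^*)=-\log E\omega$. By Jensen's inequality this is at most $-\nu^{*\T}Eg^*\le C\delta^2$.

Write $\theta=\theta^*+tv$ with $\|v\|=1$ and $t>0$. Put $u=Gv/\|Gv\|$, and let $\lambda>0$ be a small constant. If $t\le1$, take $\nu=\nu^*+\lambda tu$. Then $\nu^\T g(X;\theta)=\log\omega+f$, where
\[
f=\lambda t\,u^\T(g^*-tBv)-t\,\nu^{*\T}Bv,\qquad E^*f\le-\frac{\lambda t^2}{2A},\qquad\|f\|_{\psi_1}\le At(2\lambda+\delta).
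\]
By (\ref{mgf}), $K(\theta)-K(\theta^*)\ge t^2\{\lambda/(2A)-C(\lambda+\delta)^2\}\ge ct^2$. If $t>1$, take $\nu=\lambda u/t$. Then $\nu^\T g(X;\theta)$ has mean at most $-\lambda/(2A)$ and $\psi_1$ norm at most $2A\lambda$. Hence $K(\theta)\ge c$, which exceeds $K(\theta^*)+c/2$ for small $\delta$. \hfill$\Box$

\begin{lemma}\label{adj}
Let $(\omega_i,\xi_i)\in(0,\infty)\times\mathbb R^r$, $i\le N$, be independent copies of $(\omega,\xi)$, with $r=o(N)$. Suppose that $E\omega^4$, $E\omega^{-1}$, $\|u^\T\xi\|_{\psi_1}$ and $1/E(u^\T\xi)^2$ are bounded uniformly over unit vectors $u$, and that $m=\|E(\omega\xi)\|\to0$. Then w.p.a.1 the function $F(\lambda)=N^{-1}\sum_i\omega_i\exp(\lambda^\T\xi_i)$ has a minimizer $\hat\lambda$, and
\[
\|\hat\lambda\|=O_p(m+\sqrt{r/N}),\qquad 0\le\log\bar\omega-\log F(\hat\lambda)=O_p(m^2+r/N).
\]
These statements are uniform over laws obeying the same bounds.
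\end{lemma}

\noindent{\bf Proof}. In this proof the constants depend on the assumed bounds. By the Paley--Zygmund and Markov inequalities, $\Pr(|u^\T\xi|\ge c,\ \omega\ge c)\ge2c$ for some $c>0$ and every unit $u$. These events form a class of Vapnik--Chervonenkis dimension $O(r)=o(N)$. So w.p.a.1 all their empirical frequencies are at least $c$. Since $e^x\ge1+x+\min(x^2,|x|)/3$, it follows that
\[
F(\lambda)\ge\bar\omega-\|\lambda\|\,\|\overline{\omega\xi}\|+c'\min(\|\lambda\|^2,\|\lambda\|)\qquad\text{for all }\lambda.
\]
A variance calculation gives $\|\overline{\omega\xi}\|\le m+O_p(\sqrt{r/N})=o_p(1)$. Thus w.p.a.1 $F$ is coercive, $\|\hat\lambda\|\le C\|\overline{\omega\xi}\|$, and $F(\hat\lambda)\ge\bar\omega-C\|\overline{\omega\xi}\|^2$. Finally, $F(0)=\bar\omega\ge c^2$ on the same event. \hfill$\Box$

\medskip
The next lemma is an empirical counterpart of the weighted Pinsker inequalities of Bolley and Villani (2005). The term divided by $L$ measures what can be gained from very large weights. Let
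\[
\mathcal F=\{u^\T(v_0g^*+Bv):\ \|u\|\le1,\ v_0^2+\|v\|^2\le1\}.
\]

\begin{lemma}\label{ent}
Suppose that Assumptions \ref{a1} and \ref{a2} hold with $\delta$ below a small constant. Let $w^\circ$ be either $w^*$ or the uniform weights. W.p.a.1, simultaneously for all $f\in\mathcal F$ and all probability vectors $w$,
\[
\sum_i|w_i-w_i^\circ|\,|f(X_i)|\le C\sqrt D+C\Big\{1+\frac{\max_i|f(X_i)|}L\Big\}D,\qquad D=D(w\|w^\circ).
\]
The term containing the maximum can be omitted if $w_i\le n^{1/20}w_i^\circ$ for all $i$.
\end{lemma}

\noindent{\bf Proof}. We treat $w^*$. For uniform weights, replace $\omega$ by $1$. Put $M=n^{1/20}$, $\varphi(y)=y\log y-y+1$ and $\chi(x)=x^2\min(e^{c_1|x|},M)$. Here $c_1>0$ is so small that $E(\omega f^2e^{c_1|f|})\le C$ on $\mathcal F$. For $x,y\ge0$ and $M\ge e^2$,
\begin{equation}\label{point}
|y-1|\,x\le\frac{2x\varphi(y)}{\log M}\,1(y>M)+\frac{2\varphi(y)}{c_1}+\sqrt{2\varphi(y)\chi(x)}.
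\end{equation}
Indeed, if $y>M$, then $\varphi(y)\ge\frac12y\log M$ and the first term suffices. If $y>e^{c_1x}$, the second term suffices, because $(y-1)\log y\le2\varphi(y)$ for $y\ge1$. Otherwise $\max(1,y)\le\min(e^{c_1x},M)$. The third term then suffices, because $\varphi''(y)=1/y$ gives $(y-1)^2\le2\max(1,y)\varphi(y)$.

Apply (\ref{point}) with $y_i=w_i/w_i^*$ and $x_i=|f(X_i)|$, multiply by $w_i^*$ and sum. We have $\sum_iw_i^*\varphi(y_i)=D$. By the Cauchy--Schwarz inequality, it remains to show that
\begin{equation}\label{unif}
\sup_{f\in\mathcal F}\sum_iw_i^*\chi\{f(X_i)\}\le C\qquad\text{w.p.a.1.}
\end{equation}

By a union bound, w.p.a.1 every entry of every matrix $(g_i^*,B_i)$ is at most $CL$ in absolute value. Then $|f(X_i)|\le CrL$ for all $f$ and $i$, and we may replace $\chi$ by $\tilde\chi(x)=\chi\{\min(|x|,CrL)\}$. This function vanishes at zero and has Lipschitz constant at most $CMrL^2$. The same is true of $x\mapsto\omega_i\tilde\chi(x/\omega_i)$. Let $\zeta_i$ be independent symmetric signs. Symmetrization and the contraction inequality (Ledoux and Talagrand, 1991, Theorem 4.12) give
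\begin{align*}
E\sup_{f\in\mathcal F}\Big|\frac1n\sum_i\omega_i\tilde\chi\{f(X_i)\}-E\{\omega\tilde\chi(f)\}\Big|
&\le CMrL^2\,E\Big\|\frac1n\sum_i\zeta_i\omega_i(g_i^*,B_i)\Big\|_F\\
&\le CMr^2L^2/\sqrt n\le CL^2n^{-1/20},
\end{align*}
where $\|\cdot\|_F$ is the Frobenius norm. Since $E\{\omega\tilde\chi(f)\}\le C$, and $\bar\omega\ge1/2$ w.p.a.1, this proves (\ref{unif}). \hfill$\Box$

\medskip
\noindent{\bf Proof of Theorem \ref{upper}}. All inequalities below hold w.p.a.1. Write $\nu^*=\|\nu^*\|u^*$, with $u^*=0$ if $\nu^*=0$, and define $\epsilon\ge0$ by
\[
\epsilon^2=\{\hat K(\theta^*)+\log\bar\omega\}+\{\pen(\theta^*)-\pen(\hat\theta)\}_++\Big\|\sum_iw_i^*g_i^*\Big\|^2+\|B_{w^*}^\T u^*\|^2.
\]
The first term is nonnegative and $O_p(r/n)$, by Lemma \ref{adj} with $\xi=g^*$. The last two are $O_p(r/n)$ by Assumption \ref{a1}(i) and a variance calculation. Hence $\epsilon^2=O_p(r/n+q\gamma^2)=o_p(1/r)$.

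Let $\hat w$ attain $\hat K(\hat\theta)$, and put $D=D(\hat w\|w^*)$. Write $\hat\theta-\theta^*=tv$, where $t\ge0$ and $v$ belongs to the set $\mathcal S$ of unit vectors with at most $2s$ nonzero coordinates. The moment constraint reads
\begin{equation}\label{feas}
\sum_i\hat w_ig_i^*=tB_{\hat w}v.
\end{equation}
We have the identity $H(\hat w)=D+\nu^{*\T}\sum_i\hat w_ig_i^*-\log\bar\omega$. Comparing $\hat\theta$ with $\theta^*$ in (\ref{pet}) therefore gives
\begin{equation}\label{basic}
D\le-\nu^{*\T}\sum_i\hat w_ig_i^*+\epsilon^2.
\end{equation}

\emph{Step 1: a first bound on $D$.} Apply (\ref{dv}) with $w'=w^*$ and $x_i=-2\nu^{*\T}g_i^*$, and combine the result with (\ref{basic}). This yields
\[
D\le\log\big(\overline{\omega^{-1}}/\bar\omega\big)+2\epsilon^2\le\big(\overline{\omega^{-1}}-\bar\omega\big)/\bar\omega+2\epsilon^2.
\]
Since $E(\omega\log\omega)=0$, the mean of $\omega^{-1}-\omega$ equals $E\{\omega(\omega^{-2}-1+2\log\omega)\}\le C\delta^2$. Its variance is also at most $C\delta^2$. Using $\delta\,O_p(n^{-1/2})\le\delta^2+O_p(1/n)$, we get
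\begin{equation}\label{first}
D\le C\delta^2+o_p(1/r).
\end{equation}

\emph{Step 2: sample maxima.} For $v\in\mathcal S$, consider
\[
f_1=(Gv)^\T g^*,\qquad f_2=u^{*\T}Bv,\qquad f_3=(Gv)^\T Bv.
\]
These are bounded multiples of members of $\mathcal F$, because $\|G\|\le C$. Suppose that a random vector $\xi$ satisfies $\|v^\T\xi\|_{\psi_2}\le C$ for all unit $v$. Take a union bound over $i$, over the at most $e^{2d}$ supports of size $\min(2s,p)$, and over a $1/4$-net of the unit sphere on each support. This gives
\begin{equation}\label{net}
\max_i\sup_{v\in\mathcal S}|v^\T\xi_i|\le C\sqrt{d+L}.
\end{equation}
Using pairs of net points, the same bound holds for $|v^\T\Xi_iv|$ when the random matrix $\Xi$ satisfies $\|v^\T\Xi v'\|_{\psi_2}\le C$ for all unit $v$ and $v'$.

Under (SG), the sample maxima of $|f_1|$, $|f_2|$ and $|f_3|$ are therefore at most $C\sqrt{d+L}$, uniformly over $\mathcal S$. Under (IV), each of $f_1$ and $f_2$ is the product of a linear form in $v$ covered by (\ref{net}) and a scalar whose sample maximum is at most $C\sqrt L$. The function $f_3$ is then a product of two such linear forms. Define
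\[
\rho=\rho'=(1+d/L^2)^{1/2}\ \text{ under (SG)},\qquad\rho^2=\rho'=1+d/L\ \text{ under (IV)}.
\]
Lemma \ref{ent} gives, uniformly over $\mathcal S$,
\begin{equation}\label{three}
\begin{aligned}
\Big|\sum_i\hat w_if_j(X_i)\Big|&\le C(\sqrt D+\rho D+\epsilon),\qquad j=1,2,\\
\Big|\sum_i(\hat w_i-w_i^*)f_3(X_i)\Big|&\le C(\sqrt D+\rho'D).
\end{aligned}
\end{equation}
In both cases $\rho^2,\rho'\le2r$. By (\ref{cond}), both $\delta^3\rho^2$ and $\delta^2\rho'$ can be made as small as we wish through the choice of $\delta_0$ and $c_0$. By (\ref{first}), so can $\delta\rho^2D$ and $\rho'D$.

\emph{Step 3: conclusion.} We have $\|B_{w^*}-G\|\le C\delta+O_p(r/\sqrt n)$. The last bound in (\ref{three}) thus gives $(Gv)^\T B_{\hat w}v\ge1/(2A^2)$. Multiplying (\ref{feas}) by $(Gv)^\T$ and using the bound for $f_1$, we obtain
\begin{equation}\label{tb}
t\le C(\sqrt D+\rho D+\epsilon).
\end{equation}
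Now substitute (\ref{feas}) into (\ref{basic}), and use (\ref{tb}) and the bound for $f_2$:
\[
D\le C\delta(\sqrt D+\rho D+\epsilon)^2+\epsilon^2\le C(\delta+\delta\rho^2D)D+C\epsilon^2\le D/2+C\epsilon^2.
\]
Hence $D\le C\epsilon^2$. Since $\rho\epsilon=o_p(1)$, (\ref{tb}) gives $t\le C\epsilon$, which proves (i).

Under the conditions of (ii), part (i) shows that $|\hat\theta_j|\ge3.7\gamma$ for all $j\in\mathbb J$. Then $\pen(\hat\theta)\ge\pen(\theta^*)$, so $t\le C\epsilon=O_p(\sqrt{r/n})=o_p(\gamma)$. It follows that $\hat{\mathbb J}=\mathbb J$. \hfill$\Box$

\begin{lemma}\label{ex}
If $U\sim\mu_{k,j}$, then $E\exp(x^\T U)\le\exp(e\|x\|^2/2)$ for all $x$, and $\operatorname{cov}(U)=\sigma^2I_k$ with $1/2\le\sigma^2\le1$. For $\delta\le1$, Examples 1 and 2 satisfy Assumption \ref{a1} with an absolute constant $A$, and belong to {\rm (SG)} and {\rm (IV)}, respectively.
\end{lemma}

\noindent{\bf Proof}. Put $\pi=j/k$ and $\ell=\log(e/\pi)$. Then $\sigma^2=(1+\pi\ell)/2$ and $\pi\ell\le1$. In the discrete component, any $i$ given coordinates all lie in the support with probability at most $\pi^i$. Averaging over the signs and expanding the product over coordinates therefore bounds its moment generating function by
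$\prod_l[1+\pi\{\cosh(x_l\sqrt\ell)-1\}]$. We have $\pi\ell^i\le e\,i!$ and $(2i)!\ge2^i(i!)^2$. So the $l$th factor is at most $1+e\{\exp(x_l^2/2)-1\}\le\exp(ex_l^2/2)$. The normal component obeys the same bound. The tail conditions for both examples follow.

In Example 1, tilting by $\omega$ gives $V$ and $Y$ the law $N(\delta/2,1)$ and leaves $U$ unchanged, and $B^\T\nu^*=(0,-\delta U/2)$. In Example 2, $g^*=(TY,UY)$ and $B^\T\nu^*=-\delta TSU$. Tilting gives $TY$ the law $N(0,1)$, and leaves $U$ centered and independent of the other variables. This proves Assumption \ref{a1}(i). In both examples $E(u^\T g^*)^2\ge1/2$. Finally, $\|Gv\|\ge1$ in Example 1, and $\|Gv\|=\sigma^2/2$ in Example 2. \hfill$\Box$

\medskip
\noindent{\bf Proof of Theorem \ref{lower}}. Both parts use one construction. Let $I$ be the first index at which $X_I$ falls in a specified set whose probability is bounded away from zero. Then $I=O_p(1)$. Given $(I,X_I)$, the later observations are independent copies of $X$, and expectations below refer to such a copy. Choose $\theta^\circ\in\Theta_s$ and $\alpha\in(0,1)$ as functions of $X_I$, and put
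\[
\xi_i=g(X_i;\theta^\circ)+\frac\alpha{1-\alpha}\,g(X_I;\theta^\circ),\qquad i>I.
\]
Suppose that a probability vector $w'$ supported on $\{i>I\}$ satisfies $\sum_iw_i'\xi_i=0$. Mass $\alpha$ at $I$, together with $(1-\alpha)w'$, is then feasible at $\theta^\circ$. By convexity of $H$,
\begin{equation}\label{spike}
\hat K(\theta^\circ)\le\alpha L+H(w').
\end{equation}
We obtain $w'$ from Lemma \ref{adj} with $\omega=1$, applied conditionally, and from the duality in (\ref{crit}). Omitting the first $I$ observations adds $\log\{n/(n-I)\}=O_p(1/n)$ to $H(w')$. As before, $\hat w$ attains $\hat K(\hat\theta)$, and inequalities hold w.p.a.1.

\emph{(i)} Let $I$ be the first index with $U_I$ drawn from the discrete component, so that $\|U_I\|^2\ge d/2$. Take
\[
\alpha=\sqrt\delta/\|U_I\|,\qquad\theta^\circ=(0,\alpha U_I).
\]
Then $\|\theta^\circ\|^2=\delta$ and $\theta^\circ\in\Theta_s$. Direct calculation gives
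\[
(1-\alpha)E\xi=(1-\alpha)(0,-\alpha U_I,\delta)+\alpha\big(V_I,(1-\alpha)U_I,Y_I-\alpha\|U_I\|^2\big)=\alpha(V_I,0,Y_I-\delta).
\]
Up to a shift, $\xi$ is the image of $(V,U,Y)$ under a matrix which, together with its inverse, has norm at most $2$. So Lemma \ref{adj} applies and gives $H(w')=O_p(\alpha^2+r/n)$.

The hypothesis implies $\alpha L\le(2/C_0)^{1/2}\delta^2$ and $\delta^2\ge1/r$. By (\ref{small}), (\ref{spike}) and the definition of $\hat\theta$,
\[
H(\hat w)\le2C_0^{-1/2}\delta^2.
\]
Apply Lemma \ref{ent}, with uniform $w^\circ$, to the coordinates $V-\delta/2$ and $Y-\delta/2$ of $g^*$. Their sample maxima are at most $C\sqrt L$, and $n^{-1/2}=o(\delta)$. Therefore
\[
\Big|\sum_i\hat w_iV_i\Big|+\Big|\sum_i\hat w_iY_i-\delta\Big|\le CC_0^{-1/4}\delta\le\eta\delta
\]
when $C_0$ is large. The moment constraints say that $\hat\beta=\sum_i\hat w_iV_i$, $\hat\vartheta=\sum_i\hat w_iU_i$ and $\|\hat\vartheta\|^2=\sum_i\hat w_iY_i-\hat\beta$. This proves (i).

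\emph{(ii)} Let $I$ be the first index with $U_I$ drawn from the discrete component, $S_I=T_I=-1$ and $Y_I\ge0$. Then $\|U_I\|^2=d$. Take $\theta^\circ=2\delta\sigma^{-2}U_I$. Its norm is at most $4\delta\sqrt p\le\sqrt p$, and its coordinates are $\pm2\delta$ when $s=p$. Hence $\theta^\circ\in\Theta_s$. With $R=Y_I+2\delta\sigma^{-2}d\ge2\delta d$, we have
\[
Eg(X;\theta^\circ)=\delta\,(1,-U_I),\qquad g(X_I;\theta^\circ)=-R\,(1,-U_I).
\]
The choice $\alpha/(1-\alpha)=\delta/R\le1/(2d)$ thus gives $E\xi=0$.

For a unit vector $u$, we have $\|u^\T\xi\|_{\psi_1}\le C(1+\|\theta^\circ\|^2)^{1/2}$. Conditioning on $Z$, and then keeping only the normal component of $U$, shows that
\[
\operatorname{var}(u^\T\xi)\ge E\big[(u^\T Z)^2\{1+\tfrac34(U^\T\theta^\circ)^2\}\big]\ge\tfrac12(1+\tfrac34\|\theta^\circ\|^2).
\]
Lemma \ref{adj} applies to $\xi/(1+\|\theta^\circ\|^2)^{1/2}$ and gives $H(w')=O_p(r/n)$. By (\ref{small}) and (\ref{spike}),
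\[
H(\hat w)\le L/d\le\delta^2/C_0.
\]

The first moment constraint is
\[
\sum_i\hat w_iT_iY_i=\sum_i\hat w_iT_iS_iU_i^\T\hat\theta.
\]
We bound both sides by Lemma \ref{ent} with uniform $w^\circ$. Since $TY\sim N(\delta,1)$, the left side is at least $\delta-CC_0^{-1/2}\delta-O_p(n^{-1/2})\ge\delta/2$ for large $C_0$. The vector $TSU$ is centered and satisfies (\ref{net}), and $L\le d\le r$. So the right side is at most
\[
\|\hat\theta\|\Big\{O_p(\sqrt{p/n})+C\sqrt{L/d}+C\Big(1+\frac{\sqrt{d+L}}L\Big)\frac Ld\Big\}\le C\|\hat\theta\|\sqrt{L/d}.
\]
This gives $\|\hat\theta\|\ge c\delta\sqrt{d/L}$, which is at least $1$ when $C_0\ge c^{-2}$.

In both parts, the coordinates of $\hat\theta$ outside $\mathbb J$ have squared norm at least $\delta/2$. This exceeds $p\gamma^2$ by (\ref{small}), so one of them is selected. \hfill$\Box$

\medskip
\noindent{\bf Proof of Theorem \ref{exact}}. \emph{Step 1: the minimizer of $\Phi_b$ on $[0,\infty)$.} We have $0<z<1/2$ and $\delta=3z-2z^2$. Put $t_c=\sqrt{\delta-z}$, so that $b_c=zt_c<t_c$. On $[0,b]$, the function $\Phi_b=\Phi_\infty$ is strictly increasing. For $t\ge b_c$, expansion verifies that
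\[
\Phi_{b_c}(t)-\Phi_{b_c}(0)=\tfrac14(t-t_c)^2(t^2+2t_ct-2z^2).
\]
The last factor is increasing in $t$, and it is positive at $t=b_c$ because the left side is. Hence $\Phi_{b_c}$ has exactly two minimizers, $0$ and $t_c$.

Now $h_b(t)$ is nondecreasing in $b$, and strictly increasing while $b<t$. For $b>b_c$ the unique minimizer is therefore $0$. For $b<b_c$ we have $\Phi_b(t_c)<\Phi_b(0)$, so every minimizer lies in $(b,\infty)$. There $\Phi_b'(t)=t^3-\delta t+b$, and the only positive root at which this cubic changes from negative to positive is its largest root. That root exceeds $t_c$, since the cubic equals $b-b_c<0$ at $t_c$, and it is at most $\sqrt\delta$. Thus $t_b$ is the unique minimizer in both cases. Put $\beta_b=(\delta-t_b^2)/2$, and note that $\beta_b^2+t_b^2\le1$.

\emph{Step 2: an upper bound for the criterion.} Let $N_i=(V_i,U_i,Y_i-\delta)\sim N(0,I_r)$. The moment constraints are equivalent to
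\[
\sum_iw_iN_i=x(\theta),\qquad x(\theta)=(\beta,\ \vartheta,\ \beta+\|\vartheta\|^2-\delta).
\]
For a nonrandom $y$ of bounded norm, apply Lemma \ref{adj} with $\xi_i=N_i-y$ and $\omega_i=\exp(y^\T\xi_i)$ for $i\ge2$. Here $E(\omega\xi)=0$ and $E\omega=\exp(-\|y\|^2/2)$. We obtain weights $w'$ on $\{2,\ldots,n\}$ with
\begin{equation}\label{bulk}
\sum_iw_i'N_i=y,\qquad H(w')=\|y\|^2/2+o_p(1).
\end{equation}
If $b>b_c$, the choice $y=x(\theta^*)$ gives $\hat K(\theta^*)\le\Phi_b(0)+o_p(1)$.

If $b<b_c$, then $p\to\infty$. Take
\[
v=\frac{U_1}{\|U_1\|},\qquad\theta^\circ=(\beta_b,t_bv),\qquad\alpha=\frac{t_b-b}{\|U_1\|},\qquad y=\frac{x(\theta^\circ)-\alpha N_1}{1-\alpha}.
\]
In probability, $\alpha L\to b(t_b-b)$ and $\|y-(\beta_b,bv,-\beta_b)\|\to0$. Apply (\ref{bulk}) conditionally on $N_1$, and put mass $\alpha$ on the first observation. As in (\ref{spike}),
\[
\hat K(\theta^\circ)\le b(t_b-b)+\beta_b^2+b^2/2+o_p(1)=\Phi_b(t_b)+o_p(1).
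\]
The penalty is uniformly $o(1)$, so in both cases
\begin{equation}\label{up}
\hat K(\hat\theta)\le\Phi_b(t_b)+o_p(1).
\end{equation}

\emph{Step 3: a uniform lower bound.} Fix a finite $b'\in(0,b)$, or take $b'=0$ if $b=0$. Let $\mathcal U$ be the set of $u=(u_1,u_2,u_3)\in\mathbb R\times\mathbb R^{p-1}\times\mathbb R$ with $|u_1|,|u_3|\le1$ and $\|u_2\|\le b'$. We claim that
\begin{equation}\label{ulln}
\sup_{u\in\mathcal U}\Big|\frac1n\sum_i\exp(u^\T N_i)-\exp(\|u\|^2/2)\Big|=o_p(1).
\end{equation}
For $b=0$ this is the uniform law of large numbers in dimension two.

For $b>0$ we have $p=O(L^2)$. Gaussian concentration gives $\max_i\|U_i\|\le\sqrt p+C\sqrt L$ and $\max_i(|V_i|+|Y_i-\delta|)\le C\sqrt L$ w.p.a.1. Since $b'\sqrt p/L\to b'/b<1$, there is $\eta\in(0,1)$ such that $\exp(u^\T N_i)\le n^{1-\eta}$ for all $i$ and all $u\in\mathcal U$ on this event. The variables $\min\{\exp(u^\T N_i),n^{1-\eta}\}$ have bounded variance, and their means differ from $\exp(\|u\|^2/2)$ by $O(n^{\eta-1})$. By Bernstein's inequality, any fixed deviation of their average has probability at most $2\exp(-c'n^\eta)$ for some $c'>0$. An $n^{-2}$-net of $\mathcal U$ has $\exp\{O(L^3)\}$ points, so a union bound applies. On the same event, both functions in (\ref{ulln}) are $O(nL)$-Lipschitz on $\mathcal U$. This proves the claim.

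Use (\ref{dv}) with uniform $w'$ and $x_i=u^\T N_i$, and maximize over $\mathcal U$. Uniformly in $\theta$,
\begin{equation}\label{low}
\hat K(\theta)\ge\Psi_{b'}(\beta,\|\vartheta\|)-o_p(1),\qquad
\Psi_{b'}(\beta,t)=h_1(\beta)+h_{b'}(t)+h_1(\delta-\beta-t^2).
\end{equation}

\emph{Step 4: conclusion.} Wherever $\Psi_b<1/2$, both $h_1$ terms are quadratic. Since $\Phi_b(t_b)\le\delta^2/4$, Step 1 shows that $(\beta_b,t_b)$ is the unique minimizer of $\Psi_b$ on $\mathbb R\times[0,\infty)$, with value $\Phi_b(t_b)$. The function $\Psi_0\le\Psi_{b'}$ has bounded sublevel sets. By (\ref{up}) and (\ref{low}), $(\hat\beta,\|\hat\vartheta\|)$ therefore lies in a fixed compact set w.p.a.1. On that set $\Psi_{b'}\to\Psi_b$ uniformly as $b'\uparrow b$. Hence $\Psi_b(\hat\beta,\|\hat\vartheta\|)$ and $\hat K(\hat\theta)$ both converge in probability to $\Phi_b(t_b)$. Uniqueness of the minimizer completes the proof. \hfill$\Box$

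\medskip
\noindent{\bf Proof of Theorem \ref{cap}}. For small $\delta_0$, w.p.a.1 we have $\max_i|\log\omega_i|\le C\delta L\le L/50$. By Lemma \ref{adj}, the weights attaining $\hat K(\theta^*)$ are proportional to $\omega_i\exp(\hat\lambda^\T g_i^*)$, where
\[
\max_i|\hat\lambda^\T g_i^*|=O_p(\sqrt{r/n}\cdot\sqrt r\,L)=o_p(1).
\]
These weights satisfy $nw_i\le Cn^{1/50}$. So w.p.a.1 the cap does not change the criterion at $\theta^*$. Consequently (\ref{feas}), (\ref{basic}) and (\ref{first}) hold for the capped estimator and its weights, with $\epsilon$ defined from $\tilde\theta$.

Every capped weight vector satisfies $w_i/w_i^*\le Cn^{1/40+1/50}\le n^{1/20}$ w.p.a.1. The last assertion of Lemma \ref{ent} thus gives (\ref{three}) with $\rho=\rho'=1$. The rest of the proof of Theorem \ref{upper} now applies, and it requires only that $\delta$ be small. \hfill$\Box$

\section*{References}

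\begin{description}
\item Adamczak, R., Litvak, A. E., Pajor, A. and Tomczak-Jaegermann, N. (2010). Quantitative estimates of the convergence of the empirical covariance matrix in log-concave ensembles. {\sl Journal of the American Mathematical Society} {\bf 23} 535--561.

\item Bolley, F. and Villani, C. (2005). Weighted Csisz\'ar--Kullback--Pinsker inequalities and applications to transportation inequalities. {\sl Annales de la Facult\'e des Sciences de Toulouse} {\bf 14} 331--352.

\item Chang, J., Chen, S. X. and Chen, X. (2015). High dimensional generalized empirical likelihood for moment restrictions with dependent data. {\sl Journal of Econometrics} {\bf 185} 283--304.

\item Chib, S., Shin, M. and Simoni, A. (2018). Bayesian estimation and comparison of moment condition models. {\sl Journal of the American Statistical Association} {\bf 113} 1656--1668.

\item Deville, J.-C. and S\"arndal, C.-E. (1992). Calibration estimators in survey sampling. {\sl Journal of the American Statistical Association} {\bf 87} 376--382.

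\item Fan, J. and Li, R. (2001). Variable selection via nonconcave penalized likelihood and its oracle properties. {\sl Journal of the American Statistical Association} {\bf 96} 1348--1360.

\item Ghosh, S. and Chaudhuri, S. (2019). Maximum likelihood under constraints: degeneracies and random critical points. arXiv:1910.01396.

\item Gu\'edon, O. and Rudelson, M. (2007). $L_p$-moments of random vectors via majorizing measures. {\sl Advances in Mathematics} {\bf 208} 798--823.

\item Gupta, S. and Rothenh\"ausler, D. (2021). The s-value: evaluating stability with respect to distributional shifts. arXiv:2105.03067.

\item Imbens, G. W., Spady, R. H. and Johnson, P. (1998). Information theoretic approaches to inference in moment condition models. {\sl Econometrica} {\bf 66} 333--357.

\item Ionides, E. L. (2008). Truncated importance sampling. {\sl Journal of Computational and Graphical Statistics} {\bf 17} 295--311.

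\item Kitamura, Y. (2000). Comparing misspecified dynamic econometric models using nonparametric likelihood. Working paper, University of Wisconsin.

\item Kitamura, Y. and Stutzer, M. (1997). An information-theoretic alternative to generalized method of moments estimation. {\sl Econometrica} {\bf 65} 861--874.

\item Ledoux, M. and Talagrand, M. (1991). {\sl Probability in Banach Spaces}. Springer, Berlin.

\item Lee, S. (2016). Asymptotic refinements of a misspecification-robust bootstrap for GEL estimators. {\sl Journal of Econometrics} {\bf 192} 86--104.

\item Leng, C. and Tang, C. Y. (2012). Penalized empirical likelihood and growing dimensional general estimating equations. {\sl Biometrika} {\bf 99} 703--716.

\item Schennach, S. M. (2007). Point estimation with exponentially tilted empirical likelihood. {\sl Annals of Statistics} {\bf 35} 634--672.

\item Tang, N.-S., Yan, X.-D. and Zhao, P.-Y. (2016). Exponentially tilted likelihood inference on growing dimensional unconditional moment models. arXiv:1612.08246.
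\end{description}

\end{document}
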